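# A Short Proof of the Wang–Lin Theorem on Regularized Matrix Splitting for Symmetric Linear Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Wang and Lin states that their regularized parallel matrix-splitting method generates a bounded sequence whose accumulation points solve the linear second-order cone complementarity problem. It assumes that the matrix is symmetric and copositive on the cone, and that the constant vector has a positive inner product with every nonzero solution of the homogeneous problem. In the method, the splitting parameter exceeds half the largest eigenvalue of the matrix and the regularization parameters decrease to zero. We give a shorter proof under these hypotheses, with three features: (i) One inequality bounds both the iterates and the sum of the squared steps. (ii) No argument by contradiction or normalized subsequence is needed. (iii) Solvability is deduced rather than assumed.

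**Key words:** *matrix-splitting, regularization, copositive matrix, linear growth, second-order cone complementarity problem*

**Mathematics Subject Classification:** *90C33, 65F10*

## 1 Introduction

Given a symmetric matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear second-order cone complementarity problem (LSOCCP) reads

$$
\begin{array}{ll}
\text{find} & z\in\mathbb R^n\\
\text{such that} & z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0.
\end{array}\tag{1.1}
$$

The set $\mathcal K\subset\mathbb R^n$ is a Cartesian product of second-order cones $\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}$, and all norms are Euclidean. We are concerned with the case where $M$ is $\mathcal K$-copositive, meaning that $z^TMz\ge0$ on $\mathcal K$, and

$$
0\ne z\in\mathcal K,\quad Mz\in\mathcal K,\quad z^TMz=0\quad\Longrightarrow\quad q^Tz>0.\tag{1.2}
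$$

Splitting methods for symmetric complementarity problems are usually analyzed through the decrease of an associated quadratic function. For the nonnegative orthant, Mangasarian [6] gave a general analysis of this kind; see also [7, Chapter 9]. Cottle, Pang and Stone [1, Section 5.3] treat regular splittings and use the orthant version of (1.2) to bound the iterates. Hayashi et al. [3] carried the approach over to the LSOCCP with a strictly $\mathcal K$-copositive matrix, and Zhang and Yang [9] proved a linear rate for positive definite matrices. Wang and Lin [8] then introduced a parallel method with a vanishing regularization parameter. Their main result [8, Theorem 3.2] states that, under $\mathcal K$-copositivity and (1.2), its iterates are bounded and all their accumulation points solve (1.1). Theirs is the only earlier proof of that theorem known to us.

In this paper, we prove the same theorem by a direct estimate. The key is to convert the two hypotheses on $M$ and $q$, before looking at the iteration, into the bound

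$$
\tfrac12z^TMz+q^Tz\ \ge\ \mu\|z\|-\gamma\qquad(z\in\mathcal K)
$$

with $\mu>0$. This simplifies the proof in three ways:

- Boundedness of the iterates and convergence of the steps to zero are read off from one inequality.
- The analysis of a hypothetical unbounded sequence, used in [1, 6, 8], disappears.
- No separate lower bound on the objective is needed, and neither is the standing assumption of [8] that (1.1) is solvable.

The ingredients are classical. The decrease estimate is the usual one for gradient projection [5] and regular splittings [1, 6], and its regularized form is [8, Lemma 3.1]. We derive it in one display. The growth bound is a quantitative form of the level-set argument of [6]. Its proof uses the standard first-order condition at a zero of a copositive form (see [4] for background), together with compactness of the unit sphere in the spirit of Debreu [2]. Our contribution is the shorter argument assembled from them.

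Section 2 recalls the method, and Section 3 contains the complete proof. Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2 Regularized Splitting Method for Symmetric LSOCCP

This section fixes the notation and states the method of [8]. We use only that $\mathcal K$ is a nonzero closed convex cone and is self-dual:

$$
w\in\mathcal K\quad\Longleftrightarrow\quad v^Tw\ge0\ \text{ for all }v\in\mathcal K.\tag{2.1}
$$

For $\delta\ge0$, put

$$
f(z):=\tfrac12z^TMz+q^Tz,\qquad f_\delta(z):=f(z)+\tfrac{\delta}{2}\|z\|^2 .
$$

Let $\lambda_{\max}(M)$ be the largest eigenvalue of $M$. As in [8], fix $\lambda$ with

$$
c:=\lambda-\tfrac12\lambda_{\max}(M)>0.
$$

At iteration $k$, the method splits $M+\delta_kI$ into $(\lambda+\delta_k)I$ and $M-\lambda I$. We omit the stopping test, since the theorem concerns the infinite sequence.

**Algorithm 2.1** ([8, Algorithm 3.1]).

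**S0.** Take $z^0\in\mathcal K$ and positive numbers $\delta_0\ge\delta_1\ge\cdots$ with $\delta_k\to0$. Start with $k=0$.

**S1.** Compute $z^{k+1}$ such that

$$
z^{k+1}\in\mathcal K,\quad w^k:=(\lambda+\delta_k)z^{k+1}+(M-\lambda I)z^k+q\in\mathcal K,\quad (z^{k+1})^Tw^k=0.\tag{2.2}
$$

**S2.** Increase $k$ by one and go to S1.

If $M$ is $\mathcal K$-copositive, then $\lambda_{\max}(M)\ge0$ and so $\lambda>0$. In that case (2.2) says exactly that $z^{k+1}$ is the Euclidean projection of $(\lambda z^k-Mz^k-q)/(\lambda+\delta_k)$ onto $\mathcal K$. The algorithm is therefore well defined.

In [8], the requirement $\delta_k\to0$ is stated at the start of Section 3 rather than inside the algorithm. It cannot be dropped. For $n=1$, $M=\lambda=1$ and $q=-1$, we get $z^{k+1}=1/(1+\delta_k)$, whereas the only solution is $z=1$.

## 3 Direct Proof of the Main Theorem

We begin with the growth bound, which does not involve the algorithm.

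**Lemma 3.1.** *If $M$ is symmetric and $\mathcal K$-copositive and (1.2) holds, then there are constants $\mu,\gamma>0$ such that*

$$
f(z)\ge\mu\|z\|-\gamma\qquad\text{for all }z\in\mathcal K.\tag{3.1}
$$

*Proof.* Let $u\in\mathcal K$ be a unit vector. If $u^TMu=0$, then for all $v\in\mathcal K$ and $t>0$,

$$
0\le t^{-1}(u+tv)^TM(u+tv)=2v^TMu+t\,v^TMv .
$$

Letting $t\downarrow0$ gives $Mu\in\mathcal K$ by (2.1), and hence $q^Tu>0$ by (1.2). Thus the continuous function $\max\{\frac12u^TMu,\ q^Tu\}$ is positive on the compact set of unit vectors of $\mathcal K$. Let $\mu>0$ be its minimum there, and put $\gamma:=(\mu+\|q\|)^2/(4\mu)$.

Write $z=ru$ with $r=\|z\|$ and $u\in\mathcal K$ a unit vector. If $q^Tu\ge\mu$, then $f(z)\ge\mu r$ by copositivity. Otherwise $\frac12u^TMu\ge\mu$, and completing the square gives $f(z)\ge\mu r^2-\|q\|r\ge\mu r-\gamma$. $\square$

We can now prove [8, Theorem 3.2], together with a quantitative estimate.

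**Theorem 3.2.** *Assume that $M$ is symmetric and $\mathcal K$-copositive and that (1.2) holds. With $\mu$ and $\gamma$ as in Lemma 3.1, the iterates of Algorithm 2.1 satisfy*

$$
\mu\|z^k\|+c\sum_{j=0}^{k-1}\|z^{j+1}-z^j\|^2\ \le\ f_{\delta_0}(z^0)+\gamma\qquad\text{for all }k\ge0.\tag{3.2}
$$

*In particular, $\{z^k\}$ is bounded. Each of its accumulation points is a solution of (1.1).*

*Proof.* Put $s^k:=z^{k+1}-z^k$. The definition of $w^k$ can be written as

$$
w^k=(M+\delta_kI)z^k+q+(\lambda+\delta_k)s^k.\tag{3.3}
$$

By (2.2) and (2.1), we have $(s^k)^Tw^k=-(z^k)^Tw^k\le0$. Expanding the quadratic $f_{\delta_k}$ at $z^k$, where its gradient is $w^k-(\lambda+\delta_k)s^k$, we get

$$
f_{\delta_k}(z^{k+1})-f_{\delta_k}(z^k)
=(s^k)^Tw^k-\Big(\lambda+\frac{\delta_k}{2}\Big)\|s^k\|^2+\frac12(s^k)^TMs^k\ \le\ -c\|s^k\|^2 .
$$

Since $f\le f_{\delta_{k+1}}\le f_{\delta_k}$, summation gives $f(z^k)+c\sum_{j<k}\|s^j\|^2\le f_{\delta_0}(z^0)$. Together with (3.1), this proves (3.2).

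By (3.2), $\{z^k\}$ is bounded and $s^k\to0$. If $z^{k_i}\to\bar z$, then $z^{k_i+1}\to\bar z$, and $w^{k_i}\to M\bar z+q$ by (3.3) and $\delta_k\to0$. As $\mathcal K$ is closed, the three relations in (2.2) pass to the limit and show that $\bar z$ solves (1.1). $\square$

The theorem covers symmetric positive semidefinite matrices satisfying (1.2), since they are $\mathcal K$-copositive. A bounded sequence has an accumulation point, so the hypotheses of the theorem also imply that (1.1) is solvable.

## 4 Comparison with Earlier Proofs

**Normalizing the iteration.** The proof in [8] has the same pattern as the orthant argument in [1, Section 5.3]. It combines a decrease lemma with a lower bound on the objective to show that the steps tend to zero. It then supposes that the iterates are unbounded and extracts a convergent subsequence of $z^k/\|z^k\|$. Limits in four rescaled relations contradict (1.2), and a second subsequence argument treats the accumulation points. In Section 3, Lemma 3.1 replaces both the lower bound and the whole argument by contradiction. The only subsequence left is the one defining the accumulation point.

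**Normalizing in a level set.** The argument of [6], given for the orthant without regularization, can also be adapted to the present setting. One normalizes an unbounded sequence in a level set of $f$ and takes two differently scaled limits. This produces a unit vector $u\in\mathcal K$ with $u^TMu=0$ and $q^Tu\le0$, which the first-order condition and (1.2) exclude. One then returns to the decrease estimate to control the steps. This route is the closest to ours, and our saving over it is smaller. The minimum defining $\mu$ replaces the sequence and both limits, and (3.2) controls the iterates and the steps at the same time.

**The lower bound.** In [8], the lower bound on the objective is inferred from the solvability of (1.1). That inference is correct for positive semidefinite $M$, but copositivity alone does not justify it. Take

$$
\mathcal K=\mathbb R_+\times\mathbb R_+,\qquad M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}-1\\0\end{pmatrix}.
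$$

Then $M$ is $\mathcal K$-copositive and $(0,1)$ solves (1.1). However, $f_\delta(1/\delta,0)=-1/(2\delta)$, so no lower bound holds uniformly as $\delta\downarrow0$. Condition (1.2) fails here, so the example does not contradict the theorem. It shows that in the copositive case the lower bound must use (1.2), as Lemma 3.1 does.

Finally, nothing is lost in passing from the hypotheses to (3.1). Applying (3.1) to $rz$ with $z\in\mathcal K$ and letting $r\to\infty$ gives $z^TMz\ge0$, and gives $q^Tz\ge\mu\|z\|$ when $z^TMz=0$. For symmetric $M$, the existence of a bound (3.1) with $\mu>0$ is therefore equivalent to $\mathcal K$-copositivity together with (1.2).

## 5 Conclusions

For a symmetric matrix, $\mathcal K$-copositivity and condition (1.2) together say that the quadratic objective grows at least linearly on $\mathcal K$. Adding this bound to the summed decrease estimate for Algorithm 2.1 gives (3.2), from which the theorem of Wang and Lin follows at once. As in [8], the conclusion concerns accumulation points, and convergence of the whole sequence is not asserted.

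## References

[1] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, MA, 1992.

[2] G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* 20 (1952) 295–300.

[3] S. Hayashi, T. Yamaguchi, N. Yamashita and M. Fukushima, A matrix-splitting method for symmetric affine second-order cone complementarity problems, *J. Comput. Appl. Math.* 175 (2005) 335–353.

[4] J.-B. Hiriart-Urruty and A. Seeger, A variational approach to copositive matrices, *SIAM Rev.* 52 (2010) 593–629.

[5] E.S. Levitin and B.T. Polyak, Constrained minimization methods, *USSR Comput. Math. Math. Phys.* 6, no. 5 (1966) 1–50.

[6] O.L. Mangasarian, Solution of symmetric linear complementarity problems by iterative methods, *J. Optim. Theory Appl.* 22 (1977) 465–485.

[7] K.G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

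[8] G. Wang and G.-H. Lin, Regularized parallel matrix-splitting method for symmetric linear second-order cone complementarity problems, *Pac. J. Optim.* 17 (2021) 565–575.

[9] L.H. Zhang and W.H. Yang, An efficient matrix splitting method for the second-order cone complementarity problem, *SIAM J. Optim.* 24 (2014) 1178–1205.
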